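# A Complete Class Theorem for Order-Free Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reasoner predicts binary outcomes using finitely many hypotheses, each of which may be silent in some circumstances. Her risk under a hypothesis is the largest total loss she can incur where it speaks, along histories that never refute it. We study reasoners who disregard the order of past observations. Such a reasoner loses nothing by remembering only which hypotheses have been refuted. If any two rival hypotheses can be tested against each other while the rest are silent, she can do no better than the fixed-weight vote of Gilboa, Samuelson and Schmeidler, or a lexicographic limit of it. Under this condition we compute the efficient risks exactly, for error probability and for logarithmic loss, and extend the logarithmic result to theories that specify intervals of probabilities. Finally, suppose that three or more hypotheses can speak in any combination. Then every exchangeable Bayesian who treats the circumstances as uninformative, and whose logarithmic risks are finite, has strictly higher risk under every hypothesis than some fixed-weight vote.

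## 1 Introduction

A theory of induction should say how people reason and why it makes sense to reason that way. For Bayesian reasoning, a classical justification is Wald's [20] complete class theorem: in a finite statistical problem, every procedure is matched or beaten by a Bayesian one. The theorem presupposes that each hypothesis specifies a distribution for everything that will be observed.

Most hypotheses say much less. Gilboa, Samuelson and Schmeidler [9, 10], henceforth GSS, build a model of induction on this fact. Their reasoner attaches a fixed weight to each hypothesis, discards those that have been refuted, and lets the survivors vote whenever they have something to say. Bayesian, case-based and rule-based reasoning are special cases. The model is offered without an optimality property. Why should a correct prediction earn a hypothesis nothing? Why should the weights be fixed, and why added? And since a prior can reproduce any system of predictions [9, Proposition 1], what is gained by not being Bayesian?

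This paper answers these questions for reasoners who disregard the order of past observations. That restriction is shared by exchangeable Bayesians and by the case-based reasoners of Gilboa and Schmeidler [11] and Billot et al. [2]. Outcomes are binary, and each hypothesis either predicts an outcome or is silent, depending on the current characteristic. We measure a reasoner's worst-case total loss in the periods where a never-refuted hypothesis speaks.

First, learning by refutation alone is without loss (Theorem 1).

Second, if every pair of rival hypotheses has a crucial experiment, the GSS models and their lexicographic limits form a complete class (Theorem 2). The efficient risks have a closed form. Under logarithmic loss, the optimal weights are the reasoner's subjective probabilities of the hypotheses.

Third, with crucial experiments, the same logarithmic risks are efficient for theories that specify intervals of probabilities. They are attained by keeping a separate posterior for each pair of theories (Theorem 3).

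Fourth, Wald's conclusion can be reversed. Let three or more hypotheses speak in any combination. Then every exchangeable Bayesian with uninformative characteristics and finite logarithmic risks is strictly dominated by a GSS model (Theorem 4).

The closest earlier work is in machine learning. Littlestone [15] studies mistake bounds for hypotheses that always speak. Blum [4] and Freund et al. [8] allow silent hypotheses, and Kosoy [13] allows general sets of probability measures. These last three use the order of the data, and Section 5.2 shows what that buys. Lee and Toner [14] characterize order-invariant gradient learners, without a performance criterion. Robins and Ritov [18] and Ryabko [19] exhibit failures of Bayesian procedures in other settings. We know of no earlier characterization of the guarantees available to order-free reasoners with silent hypotheses.

Our proofs borrow three ideas. The padding argument for Theorem 1 resembles the locking sequences of Blum and Blum [5]. The representation of tournament scores by Bradley–Terry [6] weights goes back to Zermelo [21] and Ford [7] (see also Moon [16] and Aldous and Kolesnik [1]). Testing sets of distributions in pairs, through their least favorable members, is due to Huber [12] and Birgé [3].

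## 2 Toward a Complete Class: An Example

There are $N$ indicators. In each period, each indicator reads 0, reads 1, or is unavailable. Hypothesis $j$ says that the outcome equals indicator $j$ whenever it is available. This is the multiple-predictor example of [9, Section 5.4.2], with missing values and without regime changes. We call it the *indicator problem*.

Suppose that only indicators $i$ and $j$ are available, and that they disagree. We call such a period a *match*. The winner is confirmed and the loser is refuted. With equal weights, a GSS reasoner tosses a coin in every match between unrefuted hypotheses. If the true hypothesis meets its rivals one at a time, she makes $(N-1)/2$ errors on average.

It seems that she could do better by favoring past winners. But suppose that 1 beats 3 and then 2 beats 3. The first victory was informative. The second was won against a hypothesis already known to be false. A reasoner who disregards order cannot tell which was which.

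Nature can exploit this. The true hypothesis beats a victim, at the cost of a possible error. Then every other survivor beats the same victim. The record is again symmetric among the survivors, and the process can be repeated. We shall see that no order-free reasoner can guarantee fewer than $(N-1)/2$ errors.

## 3 The Induction Problem

### 3.1 The Environment

In period $t=0,1,\dots$ the reasoner sees a characteristic $x_t$ in a finite set $X$ and then predicts an outcome $y_t\in\{0,1\}$. A history $h$ is a finite sequence of observations $(x_t,y_t)$, of any length, and $h_t$ consists of its first $t$ observations.

A *predictor* $p$ assigns probabilities $p(y\mid h,x)$ to the two outcomes. It is *order-free* if permuting the observations in $h$ never changes these probabilities. We then identify $h$ with a multiset of observations, called a *database*.

### 3.2 Hypotheses and Their Rivals

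The hypotheses are indexed by $J=\{1,\dots,N\}$. Hypothesis $j$ is a function $a_j:X\to\{0,1,*\}$, where $*$ denotes silence. It is *relevant* at $x$ if $a_j(x)\neq *$, and it is *refuted* by $(x,y)$ if $a_j(x)=1-y$.

Let $U(h)$ be the set of hypotheses not refuted in $h$. Given $h$ and $x$, let $U_y=\{j\in U(h):a_j(x)=y\}$.

Hypotheses $i$ and $j$ are *rivals*, written $i\sim j$, if they predict opposite outcomes at some characteristic. Rivalry defines a graph on $J$. In the indicator problem, $X=\{0,1,*\}^N$, $a_j(x)=x(j)$, and all pairs are rivals.

### 3.3 Risk

A reasoner who gave probability $q$ to the realized outcome loses $\ell(q)$. We consider two losses: *error*, $\ell(q)=1-q$, and *surprise*, $\ell(q)=-\ln q$. The *risk* of $p$ under hypothesis $j$ is

$$
R_j(p)=\sup_{h:\;j\in U(h)}\ \sum_{t:\;a_j(x_t)\neq *}\ell\big(p(y_t\mid h_t,x_t)\big). \tag{1}
$$

This is the most she can lose by not knowing in advance that $j$ is true. Periods in which $j$ is silent are not counted, because $j$ says nothing about them.

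A predictor $p'$ *weakly dominates* $p$ if $R_j(p')\le R_j(p)$ for all $j$. An order-free predictor is *admissible* if every order-free predictor that weakly dominates it has the same risks.

### 3.4 Models

A *constant model* has weights $\phi_j>0$. Writing $\phi(S)=\sum_{j\in S}\phi_j$, it predicts

$$
p_\phi(y\mid h,x)=\frac{\phi(U_y)}{\phi(U_0)+\phi(U_1)}, \tag{2}
$$

or $1/2$ if the denominator vanishes. This is the quantitative prediction of [9, Section 4.2].

A *tiered model* also divides $J$ into ranked tiers. It applies (2) within the highest tier containing an unrefuted relevant hypothesis. Tiered models are the pointwise limits of constant models. With one hypothesis per tier we obtain the single-hypothesis predictions of [9, Section 6.5].

Let $b_{ji}=\phi_j/(\phi_i+\phi_j)$ if $i$ and $j$ share a tier. Let $b_{ji}=1$ if $j$'s tier is higher, and $b_{ji}=0$ if it is lower.

## 4 Optimal Order-Free Induction

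### 4.1 Learning by Refutation

An order-free reasoner may count confirmations, compare cases, or update a prior. None of this improves her guarantees.

**Theorem 1** *For either loss, every order-free predictor is weakly dominated by a predictor that depends on the history only through $U(h)$.*

Nature can always add observations that refute no surviving hypothesis. By adding the right ones, she turns the database into a standard one that reveals only who has survived. The reasoner may as well predict from the standard database to begin with.

### 4.2 Constant Models

Theorem 1 allows any dependence on the set of survivors. To obtain fixed weights we need rivals to be separately testable.

**Assumption 1** *Crucial experiments: for each pair of rivals $i,j$ there is a characteristic $x_{ij}=x_{ji}$ at which they disagree and all other hypotheses are silent.*

The assumption does not restrict the other characteristics, at which any number of hypotheses may speak. It holds in the indicator problem. It also holds for association rules of the form "if attribute $j$ is present, the outcome is $c_j$," when there is one rule per attribute and attributes occur in all combinations.

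**Theorem 2** *Let Assumption 1 hold.*

*(i) For either loss, the risks of a tiered model are*

$$
R_j=\sum_{i\sim j}\ell(b_{ji}). \tag{3}
$$

*(ii) For either loss, every order-free predictor is weakly dominated by a tiered model. Under surprise, one with finite risks is weakly dominated by a constant model.*

*(iii) Under error, every tiered model is admissible. Under surprise, every constant model is admissible, and its risks determine its weights up to a scale factor on each connected component of the rivalry graph.*

*(iv) An order-free predictor with error risks at most $(m_j)_{j\in J}$ exists if and only if, for every $S\subset J$, the sum $\sum_{j\in S}m_j$ is at least the number of rival pairs in $S$.*

Thus the efficient risks under error and surprise are, respectively,

$$
\sum_{i\sim j}\frac{\phi_i}{\phi_i+\phi_j}
\qquad\text{and}\qquad
\sigma_j(\phi)=\sum_{i\sim j}\ln\Big(1+\frac{\phi_i}{\phi_j}\Big), \tag{4}
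$$

together with the limits of the former.

The proof has three steps. A model pays at most once for each rival, because the rival is refuted when the loss is incurred. Next, the strategy of Section 2 forces every order-free predictor to do as badly as one that assigns a fixed probability to the winner of each match. Finally, fixed probabilities can always be replaced by ones that come from weights or tiers, without raising any risk.

### 4.3 What the Weights Mean

GSS suggest reading $\phi_j$ as the probability that Nature chose hypothesis $j$, after which she is free to generate any observations consistent with it [9, Section 4.3]. A reasoner who is cautious about that freedom minimizes the weighted sum of her risks.

**Corollary 1** *Let Assumption 1 hold and let $\lambda$ be a strictly positive probability vector. Among order-free predictors, $\sum_j\lambda_jR_j$ is minimized*

*(i) under surprise, by the constant model $p_\lambda$;*

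*(ii) under error, by following the most probable unrefuted relevant hypothesis, with ties broken in a fixed order.*

*If all pairs are rivals, equal weights are minimax, with risks $(N-1)/2$ under error and $(N-1)\ln2$ under surprise.*

Aggregated and single-hypothesis prediction are therefore solutions of the same problem under different losses.

A complete class need not contain every optimal predictor. Formula (2) is singled out if we also ask for optimality when some hypotheses happen to be equivalent. For a partition $\Pi$ of $J$, let $X_\Pi$ be the characteristics of the indicator problem that are constant on each cell of $\Pi$.

**Proposition 1** *In the indicator problem, let $p$ depend only on $(U(h),U_0,U_1)$, and fix positive weights $\phi$. The following are equivalent:*

*(i) For every $\Pi$, the restriction of $p$ to $X_\Pi$ minimizes $\sum_j\phi_jR_j$ under surprise among order-free predictors on $X_\Pi$.*

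*(ii) $p=p_\phi$ whenever an unrefuted hypothesis is relevant.*

This derives both the addition of weights and the exclusion of silent hypotheses from the vote. GSS leave the latter as a modeling choice.

### 4.4 Infinitely Many Hypotheses

In this subsection only, let $J=\{1,2,\dots\}$ and let $X$ be infinite. Constant models now require summable weights.

**Proposition 2** *Suppose that all pairs are rivals and have crucial experiments, and that the loss is surprise.*

*(i) Every order-free predictor with finite risks is weakly dominated by a constant model.*

*(ii) Every order-free predictor has $\limsup_j R_j/j\ge\pi$. The weights $\phi_j=j^{-2}$ give $R_j\le\pi j$ for all $j$.*

If hypotheses are listed by simplicity, inverse-square weights are thus asymptotically optimal in this sense.

### 4.5 Probabilistic Theories

A probabilistic theory is typically never refuted, so (2) is of little use for it. The extension sketched in [9, Section 6.4] uses likelihoods, but has no counterpart to relevance in its basic form. We give an extension that allows silence and attains (4).

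Let $J$ and $X$ be finite again. A *theory* $j$ assigns to each $x$ a non-empty closed interval $A_j(x)\subset[0,1]$. Silence is the interval $[0,1]$. A process *conforms* to $j$ if the probability of $y_t=1$, given the past and $x_t$, always lies in $A_j(x_t)$. Characteristics may depend on the past in any way.

Write $\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. A forecast $p$ of outcome 1 loses $\min_{q\in A_j(x)}\mathrm{kl}(q,p)$ under theory $j$. The risk $R_j$ is the supremum of expected total loss over conforming processes. For the intervals $\{0\}$, $\{1\}$ and $[0,1]$, this is the surprise risk (1).

Two theories are rivals if their intervals are disjoint at some $x$. At such an $x$, let $\alpha_{ji}(x)$ be the endpoint of $A_j(x)$ nearest to $A_i(x)$.

The *pairwise predictor* with positive weights $\phi$ keeps, for each ordered pair of rivals, the number

$$
w_{ji}=\phi_j\prod_t\alpha_{ji}(x_t)^{y_t}\big(1-\alpha_{ji}(x_t)\big)^{1-y_t}.
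$$

The product is over past periods in which the two intervals were disjoint. If they are disjoint at the current $x$, the pair's *compromise* is

$$
c_{ij}=\frac{w_{ji}\,\alpha_{ji}(x)+w_{ij}\,\alpha_{ij}(x)}{w_{ji}+w_{ij}},
$$

or the midpoint of the two endpoints if both weights vanish.

Let $I_j$ be the smallest interval containing $A_j(x)$ and all of $j$'s current compromises. Any two of the intervals $I_j$ meet, so they have a common point. The predictor forecasts the midpoint of $\bigcap_jI_j$.

**Theorem 3** *The pairwise predictor is order-free and has $R_j\le\sigma_j(\phi)$ for every $j$. Suppose, in addition, that each pair of rivals has a characteristic at which their intervals are disjoint and all other theories are silent. Then these bounds are equalities, every pairwise predictor is admissible, and every order-free predictor with finite risks is weakly dominated by a pairwise predictor.*

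The efficient risks depend on the theories only through the rivalry graph, and not on how noisy the theories are. Note that the reasoner need not have a posterior over theories. Each pair is judged on different observations, so her pairwise odds may cycle.

## 5 Comparing Reasoning Methods

### 5.1 Constant Models vs. Bayesian Reasoning

Return to the deterministic hypotheses of Section 3.

**Definition 1** *An exchangeable Bayesian has a prior over functions $f:X\to[0,1]$. Given $f$, outcomes are independent and $y_t=1$ with probability $f(x_t)$. She treats the characteristics as uninformative about $f$, and predicts by conditioning. Every history that leaves some hypothesis unrefuted has positive probability given its characteristics.*

The last requirement ensures that the predictions scored in (1) are defined. At histories of probability zero, let her predict $1/2$.

The prior is otherwise arbitrary. It may be designed with the hypotheses in mind, and need not be open-minded in the sense of [9, Assumption 2]. Finite risks are easy to achieve: let the values $f(x)$ be independent and uniform on $\{0,\frac12,1\}$.

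**Theorem 4** *Consider the indicator problem with $N\ge3$, under surprise. For every exchangeable Bayesian $p$ with finite risks there are weights $\phi$ such that*

$$
R_j(p_\phi)<R_j(p)\qquad\text{for every } j.
$$

The reason is that a Bayesian cannot leave a silent hypothesis alone. Suppose that 1 and 2 jointly beat 3, and that 2 later beats 3 while 1 is silent. An efficient Bayesian would have to read the second observation as suggesting that 2 deserved the credit for the first. Hypothesis 1 would then lose credence in a period in which it said nothing, and the reasoner would pay for this when 1 is next relevant. The proof shows that no prior escapes.

GSS argue that a hypothesis should not be penalized for what it leaves unsaid. Theorem 4 turns that argument into a statement about predictive performance. It is consistent with their Proposition 1, since the prior that reproduces (2) need not satisfy Definition 1.

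### 5.2 When Is It Reasonable to Revise the Weights?

A reasoner who uses the order of observations can do much better. Start with weights summing to one and predict by (2). After each period, divide the weight of each confirmed hypothesis by the probability just given to the realized outcome. This is the algorithm of Freund et al. [8]. The total unrefuted weight never increases, so the surprise risk under $j$ is at most $\ln(1/\phi_j)$.

In the indicator problem this gives $\ln N$, whereas the order-free minimax risk is $(N-1)\ln2$. The algorithm rewards a confirmation according to how surprising it was when it occurred. By Theorem 1, a record of confirmations without their order is of no help.

This bears on the debate between logical and historical theories of confirmation (Musgrave [17]). Under our criterion, a reasoner who ignores the history of the evidence may as well be a strict falsificationist. One who attends to it can guarantee an exponentially smaller loss.

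## 6 Discussion

### 6.1 More Outcomes and General Events

GSS allow any finite outcome set $Y$ and any events as hypotheses. An unrefuted hypothesis $j$ then permits a non-empty set $Y_j\subset Y$, which may depend on the history. The natural loss under $j$ is $\ell(p(Y_j))$.

Their quantitative formula can have infinite risk here. If two hypotheses always permit $\{1,2\}$ and $\{1,3\}$, and the outcome is always 1, it keeps a fixed positive probability on both 2 and 3.

The following procedure reduces to (2) for binary outcomes. Rank the unrefuted hypotheses by successive draws without replacement, with probabilities proportional to $\phi$. Intersect their sets in that order, skipping any set that would make the intersection empty. Predict uniformly on the result.

**Proposition 3** *For any finite $Y$, any finitely many events as hypotheses, and either loss, this procedure has $R_j\le\sum_{i\neq j}\ell(b_{ji})$.*

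### 6.2 Limits of the Results

Assumption 1 cannot simply be dropped from Theorem 2. Take three indicators that are always available, under error loss. A constant model with weights $\phi_1\le\phi_2\le\phi_3$ loses at least $1/3$ when 3 is refuted alone, and then at least $1/2$ when 2 is. Some risk is therefore at least $5/6$, and the same holds for tiered models by taking limits. Yet giving probability $1/4$ to a lone dissenter among three survivors, and $1/2$ in a disagreement between two, guarantees $3/4$.

Our criterion is a worst case over the order of observations, and it offers no guarantee when every hypothesis is false. Theorem 4 does not cover priors that use dates or treat characteristics as informative, and it does not determine the size of the Bayesian's disadvantage.

## 7 Appendix: Proofs

### 7.1 Proof of Theorem 1

For $U\subset J$, let $O(U)$ be the set of observations that refute no member of $U$. Let $D(U)$ be the database with $N-|U|$ copies of each element of $O(U)$. In particular, $D(J)$ is empty.

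Given an order-free $p$, define $p'$ as follows. If exactly one of $U_0,U_1$ is non-empty, $p'$ gives the corresponding outcome probability one. Otherwise $p'(\cdot\mid h,x)=p(\cdot\mid D(U(h)),x)$.

Fix $h$ and $j\in U(h)$. If $j$ is relevant in a period in which no hypothesis is newly refuted, $p'$ loses nothing. Let $o_1,\dots,o_k$ be the observations that do refute new hypotheses. Let

$$
J=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_k\ni j
$$

be the successive unrefuted sets.

We have $O(S_{r-1})\subset O(S_r)$, $o_r\in O(S_r)$ and $|S_r|<|S_{r-1}|$. Hence $D(S_{r-1})$ together with $o_r$ is a sub-multiset of $D(S_r)$. We can therefore form a history $h'$ which, for each $r$, passes from $D(S_{r-1})$ to $D(S_r)$, beginning with $o_r$. It does not refute $j$.

If $j$ is relevant at $o_r$, the newly refuted hypotheses disagree with it, so both $U_0$ and $U_1$ are non-empty. The loss of $p'$ at $o_r$ in $h$ then equals that of $p$ at $o_r$ in $h'$. All other losses are non-negative, so $R_j(p')\le R_j(p)$. ■

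### 7.2 Three Lemmas

An *array* is a family of numbers $r_{ji}\in[0,1]$, indexed by ordered pairs of rivals, with $r_{ji}+r_{ij}=1$. Under Assumption 1, "$i$ beats $k$" denotes the observation $(x_{ik},a_i(x_{ik}))$.

For a list $\beta=(k_1,\dots,k_s)$ of distinct hypotheses, define the database $D_\beta$ as follows. For each $u\le s$ and each rival $i$ of $k_u$ outside $\{k_1,\dots,k_u\}$, it contains one observation in which $i$ beats $k_u$.

**Lemma 1** *Let Assumption 1 hold and let $p$ be order-free. There is an array $r$ with $R_j(p)\ge\sum_{i\sim j}\ell(r_{ji})$ for all $j$.*

*Proof.* Fix $j$ and order the other hypotheses uniformly at random as $k_1,\dots,k_{N-1}$. For $s=1,\dots,N-1$, pass from $D_{(k_1,\dots,k_{s-1})}$ to $D_{(k_1,\dots,k_s)}$. If $j\sim k_s$, place the observation in which $j$ beats $k_s$ first among the new ones. This history does not refute $j$.

When $j$ meets its rival $i$, the database is $D_\beta$, where $\beta$ lists the hypotheses preceding $i$. Any given list of $s$ members of $J\setminus\{i,j\}$ arises with probability $(N-2-s)!/(N-1)!$. This distribution is the same when $i$ and $j$ exchange roles.

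Let $q_{ji}(\beta)$ be the probability that $p$, given $D_\beta$, assigns to $j$ beating $i$. Then $q_{ji}(\beta)+q_{ij}(\beta)=1$, and

$$
R_j(p)\ge\sum_{i\sim j}\mathbb E\,\ell\big(q_{ji}(\beta)\big). \tag{5}
$$

Put $r_{ji}=\mathbb E\,q_{ji}(\beta)$ and use the convexity of $\ell$. ■

**Lemma 2** *For every array $r$ there is a tiered model with $\sum_{i\sim j}b_{ji}=\sum_{i\sim j}r_{ji}$ for all $j$.*

*Proof.* For $\varepsilon>0$, let $u\in\mathbb R^N$ minimize

$$
\sum_{\{i,j\}:\,i\sim j}\Big[\ln(e^{u_i}+e^{u_j})-r_{ij}u_i-r_{ji}u_j\Big]+\varepsilon\|u\|^2 .
$$

Each bracket is non-negative. Comparison with $u=0$ shows that $\varepsilon\|u\|^2$ is bounded, so $\varepsilon u\to0$ as $\varepsilon\to0$. The first-order conditions give

$$
\sum_{i\sim j}\Big(\frac{e^{u_j}}{e^{u_i}+e^{u_j}}-r_{ji}\Big)=-2\varepsilon u_j\to0 .
$$

Pass to a sequence along which each $u_j-u_i$ converges in $[-\infty,\infty]$. Finite limits define the tiers and the weight ratios within them. Infinite limits rank the tiers. ■

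For $\lambda\in\mathbb R_+^N$, define

$$
V(\lambda)=\sum_{\{i,j\}:\,i\sim j}v(\lambda_i,\lambda_j),
\qquad
v(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b,
$$

extended by continuity to the boundary. For positive $\lambda$ we have $V(\lambda)=\sum_j\lambda_j\sigma_j(\lambda)$ and $\partial V/\partial\lambda_j=\sigma_j(\lambda)$.

For $a,b>0$, Gibbs' inequality states that

$$
-a\ln q-b\ln(1-q)\ge v(a,b),\quad\text{with equality only at } q=\frac a{a+b}. \tag{6}
$$

**Lemma 3** *Let $m_j\ge-\sum_{i\sim j}\ln r_{ji}$ for all $j$ and some array $r$. Then $\lambda\cdot m\ge V(\lambda)$ for all positive $\lambda$. If $m$ is finite, there are positive weights $\phi$ such that $m_j-\sigma_j(\phi)$ is non-negative and constant on each connected component of the rivalry graph.*

*Proof.* The first claim follows from (6). For the second, we may assume the graph is connected. Minimize $\lambda\cdot m-V(\lambda)$ over the probability simplex.

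At a boundary point there are rivals with $\lambda_j=0<\lambda_i$. Replace $\lambda$ by $(1-\varepsilon)\lambda+\varepsilon e_j$, where $e_j$ is the $j$th unit vector. Since $v$ is non-decreasing and homogeneous of degree one, the new value of $V$ is at least

$$
(1-\varepsilon)V(\lambda)+v\big((1-\varepsilon)\lambda_i,\varepsilon\big)\ \ge\ V(\lambda)+\varepsilon\ln(1/\varepsilon)-O(\varepsilon).
$$

The linear term changes by $O(\varepsilon)$, so a minimizer $\phi$ is interior. The first-order conditions give $m_j-\sigma_j(\phi)=c$ for all $j$, where $c=\phi\cdot m-V(\phi)\ge0$. ■

We also record the case of equality. Suppose that Assumption 1 holds and an order-free $p$ has $\sum_j\phi_jR_j(p)=V(\phi)$ under surprise. Every list avoiding $i$ and $j$ has positive probability in (5). Hence (6) gives

$$
q_{ji}(\beta)=\frac{\phi_j}{\phi_i+\phi_j}
\quad\text{for all rivals } i,j \text{ and all lists }\beta\text{ avoiding them.} \tag{7}
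$$

### 7.3 Proof of Theorem 2 and Corollary 1

*(i)* Fix a history that does not refute $j$, and a period $t$ in which $j$ is relevant. Let $K_t$ be the set of hypotheses newly refuted at $t$. Its members are rivals of $j$. We claim that the loss at $t$ is at most $\sum_{i\in K_t}\ell(b_{ji})$.

If $K_t$ contains a hypothesis above $j$'s tier, this sum includes $\ell(0)$, the largest possible loss. Otherwise, if the deciding tier is above $j$'s, it is unanimously correct and the loss is zero.

In the remaining case $j$'s tier decides. The realized outcome receives probability at least $1/(1+\sum_i\phi_i/\phi_j)$, where the sum is over the members of $K_t$ in that tier. The function $z\mapsto\ell(1/(1+z))$ is $z/(1+z)$ or $\ln(1+z)$. Both are increasing and subadditive, which proves the claim.

The sets $K_t$ are disjoint, so $R_j\le\sum_{i\sim j}\ell(b_{ji})$. This bound does not use Assumption 1. Equality holds on the history in which $j$ beats each rival once.

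*(ii)* Under error, combine part (i) with Lemmas 1 and 2. Under surprise, apply Lemmas 1 and 3 to the subgraph of hypotheses with finite risk. Put any remaining hypotheses in a lower tier and use part (i).

*(iii)* Under error, Lemma 1 shows that the sum of an order-free predictor's risks is at least the number of rival pairs. Every tiered model attains this number, and is therefore admissible.

Under surprise, Lemmas 1 and 3 give $\sum_j\phi_jR_j(p)\ge V(\phi)$ for every order-free $p$. The model $p_\phi$ attains this bound, so it is admissible. If another constant model has the same risks, (7) with the empty list shows that it has the same weight ratios between rivals.

*(iv)* Necessity follows by summing Lemma 1 over $j\in S$. Conversely, the inequalities are the max-flow min-cut conditions for dividing one unit per rival pair between its two members so that each $j$ receives at most $m_j$. Let $1-r_{ji}$ be $j$'s share of the pair $\{i,j\}$. Lemma 2 and part (i) give the required predictor.

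For Corollary 1, the surprise case was proved in (iii). Under error, Lemma 1 gives

$$
\sum_j\lambda_jR_j\ge\sum_{\{i,j\}:\,i\sim j}\min(\lambda_i,\lambda_j).
$$

By (3), singleton tiers ordered by $\lambda$ attain this bound. The minimax values follow by taking $\lambda$ uniform and evaluating (3) at equal weights. ■

### 7.4 Proof of Proposition 1

On $X_\Pi$, the members of a cell make the same predictions and have the same risk. Treat each cell as one hypothesis, with the cell's total weight. This is an indicator problem in which $p_\phi$ is the corresponding constant model. Hence (ii) implies (i), by Corollary 1.

Conversely, fix $(U,U_0,U_1)$ with $U_0$ and $U_1$ non-empty. Let $\Pi$ consist of $U_0$, $U_1$ and singletons. As the crucial experiment for these two cells, choose the characteristic at which $U_y$ predicts $y$ and the rest are silent. Let $\beta$ list the members of $J\setminus U$. The unrefuted set at $D_\beta$ is $U$, so (7) gives (2).

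If exactly one set $U_y$ is non-empty, the observation that confirms it can be repeated indefinitely without changing $(U,U_0,U_1)$. Finite risk then requires probability one on $y$. ■

### 7.5 Proof of Proposition 2

The upper bound in Theorem 2(i) holds with countable sums, by the same proof. Lemmas 1 and 3 apply to the first $n$ hypotheses and their crucial experiments.

*(i)* For each $n$ there are weights $\phi^n$ with $\phi_1^n=1$ and

$$
\sum_{i\le n,\,i\ne j}\ln(1+\phi^n_i/\phi^n_j)\le R_j\qquad(j\le n).
$$

Thus $e^{-R_j}\le\phi_j^n\le e^{R_1}$. A diagonal subsequence converges to positive weights $\phi$, and Fatou's lemma gives $\sigma_j(\phi)\le R_j$. Since $\sigma_1(\phi)$ is finite, $\phi$ is summable.

*(ii)* For $\phi_j=j^{-2}$,

$$
\sigma_j(\phi)\le\int_0^\infty\ln(1+j^2/u^2)\,du=\pi j .
$$

The integral over $[0,1]$ is at most $\ln(1+j^2)+2$. Hence, for $j\le n$,

$$
\sum_{i\le n,\,i\neq j}\ln(1+j^2/i^2)\ \ge\ \pi j-\ln(1+j^2)-2-\ln2-\frac{j^2}n .
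$$

Lemma 3 with $\lambda_j=j^{-2}$ now gives, for every order-free predictor,

$$
\sum_{j\le n}\frac{R_j}{j^2}\ \ge\ \pi\sum_{j\le n}\frac1j-O(1).
$$

This is incompatible with $\limsup_jR_j/j<\pi$. ■

### 7.6 Proof of Theorem 3

The numbers $w_{ji}$ depend only on the database, so the predictor is order-free.

*Upper bound.* Fix a process conforming to $j$. Almost surely each $w_{ji}$ stays positive, because $\alpha_{ji}(x)\in\{0,1\}$ forces $A_j(x)=\{\alpha_{ji}(x)\}$. Define

$$
\Psi_i=\ln(1+w_{ij}/w_{ji})\ge0 .
$$

This quantity changes only when the two intervals are disjoint. In such a period write $\alpha=\alpha_{ji}(x)$ and $c=c_{ij}$. Then $\Psi_i$ falls by $\ln(\alpha/c)$ if $y=1$, and by $\ln((1-\alpha)/(1-c))$ if $y=0$.

Suppose $A_j(x)$ is the lower interval; the other case is symmetric. The true probability $\theta$ satisfies $\theta\le\alpha\le c<1$. The expected fall is therefore

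$$
\theta\ln\frac\alpha c+(1-\theta)\ln\frac{1-\alpha}{1-c}\ \ge\ \mathrm{kl}(\alpha,c)\ \ge\ 0,
$$

where the first term is zero if $\alpha=0$.

If the forecast lies in $A_j(x)$, the loss is zero. Otherwise, since it lies in $I_j$, it lies between $\alpha_{ji}(x)$ and $c_{ij}$ for some $i$. The loss is then at most $\mathrm{kl}(\alpha_{ji}(x),c_{ij})$. In both cases the loss is at most the expected fall in $\sum_{i\sim j}\Psi_i$. This sum starts at $\sigma_j(\phi)$ and stays non-negative, so $R_j\le\sigma_j(\phi)$.

*Lower bound.* Let $p$ be order-free. Repeat the construction of Lemma 1, replacing "$i$ beats $k$" by $n$ independent outcomes at $x_{ik}$, each equal to 1 with probability $\alpha_{ik}(x_{ik})$. The process built for $j$ conforms to $j$. The database $D$ at the start of the match between $i$ and $j$ has the same distribution in the processes built for $i$ and for $j$.

During this match, move each forecast to the nearest point of the interval between $\alpha_{ji}$ and $\alpha_{ij}$. This raises neither theory's loss. Given $D$, the modified forecasts define a distribution $Q_D$ on $\{0,1\}^n$. Let $P_j$ be the product distribution with parameter $\alpha_{ji}$, and define $P_i$ likewise. By the chain rule, the expected loss under $j$ during the match is at least $\mathbb E\,\mathrm{KL}(P_j\|Q_D)$.

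Split $\{0,1\}^n$ into sets $B_j$ and $B_i$ according to which parameter is nearer the sample frequency, breaking ties in a fixed way. Then $P_j(B_j)\to1$ and $P_i(B_i)\to1$. The numbers $r^n_{ji}=\mathbb E\,Q_D(B_j)$ form an array. Convexity and the data-processing inequality give

$$
R_j(p)\ge\sum_{i\sim j}\mathrm{kl}\big(P_j(B_j),\,r_{ji}^n\big).
$$

Pass to a subsequence along which $r^n\to r$. Lower semicontinuity yields $R_j(p)\ge-\sum_{i\sim j}\ln r_{ji}$.

Lemma 3 and the upper bound now give weak domination. They also show that the pairwise predictor minimizes $\sum_j\phi_jR_j$, with value $V(\phi)$. This implies equality in its bounds and admissibility. ■

### 7.7 Proof of Theorem 4

The predictor $p$ is order-free and the rivalry graph is connected. By Lemmas 1 and 3, $R_j(p)=\sigma_j(\phi)+c$ for some $\phi$, some $c\ge0$ and all $j$. Since $R_j(p_\phi)=\sigma_j(\phi)$, it suffices to rule out $c=0$. Suppose that $c=0$, so that (7) holds.

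*Step 1: reduction to three hypotheses.* Let $\beta=(4,\dots,N)$, which is empty if $N=3$. Let $P$ denote the Bayesian's beliefs after $D_\beta$, about $f$ and about one new outcome at each of

$$
x_{12},\quad x_{13},\quad x_{23},\quad (1,1,0,*,\dots,*).
$$

Write $i\succ j$ for the event that $i$ beats $j$. Write $G$ for the event that the last of these outcomes is 1, so that 1 and 2 jointly beat 3. Let $W_j$ be the event that $f(x)=a_j(x)$ wherever $j$ is relevant. The events $W_j$ are disjoint. By (7), $P(i\succ j)=b_{ij}$.

Let $\{i,j,k\}=\{1,2,3\}$, and let $g$ be a continuation of $D_\beta$ that does not refute $j$. Let $\Lambda_j(g)$ be the product of the probabilities given to the realized outcomes in those periods of $g$ where $j$ is relevant. We claim that

$$
\Lambda_j(g)\,P(W_j\mid g)\ \ge\ b_{ji}b_{jk}. \tag{8}
$$

Order $D_\beta$ as in the history built for $j$ in Lemma 1. By (7), the loss under $j$ on this part is $-\sum_{l\ge4}\ln b_{jl}$. Append $g$, and then $n$ confirmations of $j$ at each characteristic where $j$ is relevant. The conditional probability of these confirmations tends to $P(W_j\mid g)$. The total loss is at most $\sigma_j(\phi)$, which gives (8).

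*Step 2: a double loser.* Let $E=\{1\succ3,\ 2\succ3\}$. Apply (8) with $j=1$ and $g=(1\succ3,\,2\succ3)$. Since $\Lambda_1(g)=b_{13}$, we get $P(W_1\mid E)\ge b_{12}$. The reverse order gives $P(W_2\mid E)\ge b_{21}$. These bounds sum to one, so both are equalities.

The same argument applies to each of the three hypotheses. Thus, if one of them loses both its matches, then almost surely $W_j$ holds for one of the other two.

On $\{3\succ1,\ 3\succ2\}$, either 1 or 2 loses both its matches, and neither $W_1$ nor $W_2$ can hold. So $W_3$ holds there almost surely, and $G$ fails.

*Step 3: a joint victory.* Put

$$
m=P(E),\qquad z=P(G,\ 2\succ3),\qquad b=b_{13}.
$$

By Step 2, $E\subset\{G,\ 2\succ3\}$ almost surely. The event $W_2\cap\{3\succ1\}$ also lies in $\{G,\ 2\succ3\}$ almost surely, and is disjoint from $E$. It has positive probability, by Definition 1 and (8). Hence $z>m$.

Step 2 also gives

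$$
P(G,\ 3\succ2)\le P(1\succ3,\ 3\succ2)=b-m,
$$

so $P(G)\le z+b-m$.

Now apply (8) with $j=1$ and $g=(G,\ 2\succ3)$. Here $\Lambda_1(g)=P(G)$, because 1 is silent in the second period. Also,

$$
P(W_1\mid g)=\frac{P(W_1\cap E)}z=\frac{b_{12}\,m}z .
$$

Thus (8) implies $(z+b-m)\,m\ge bz$, that is, $(z-m)(m-b)\ge0$. Since $z>m$, we obtain $m\ge b$, and hence $P(1\succ3,\ 3\succ2)=0$. But that history leaves hypothesis 1 unrefuted, contradicting Definition 1. ■

### 7.8 Proof of Proposition 3

Fix a history that does not refute $j$, and let $K_t$ be the set of hypotheses newly refuted by $y_t$. With probability $\phi_j/(\phi_j+\phi(K_t))$, hypothesis $j$ is ranked ahead of all of $K_t$.

In that event, every set up to and including $Y_j$ contains $y_t$. So $Y_j$ is not skipped, and the prediction lies in $Y_j$. Subadditivity and the disjointness of the sets $K_t$ complete the proof, as in Theorem 2(i). ■

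## References

[1] David J. Aldous and Brett Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications*, 150:844–852, 2022.

[2] Antoine Billot, Itzhak Gilboa, Dov Samet, and David Schmeidler. Probabilities as similarity-weighted frequencies. *Econometrica*, 73(4):1125–1136, 2005.

[3] Lucien Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

[4] Avrim Blum. Empirical support for Winnow and weighted-majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23, 1997.

[5] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28(2):125–155, 1975.

[6] Ralph A. Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

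[7] Lester R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64(8):28–33, 1957.

[8] Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, pages 334–343, 1997.

[9] Itzhak Gilboa, Larry Samuelson, and David Schmeidler. A unified model of induction. Working paper, October 18, 2009.

[10] Itzhak Gilboa, Larry Samuelson, and David Schmeidler. Dynamics of inductive inference in a unified framework. *Journal of Economic Theory*, 148(4):1399–1432, 2013.

[11] Itzhak Gilboa and David Schmeidler. Inductive inference: An axiomatic approach. *Econometrica*, 71(1):1–26, 2003.

[12] Peter J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36(6):1753–1758, 1965.

[13] Vanessa Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.

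[14] Thomas Lee and William Toner. Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[15] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[16] John W. Moon. An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*, 13(4):1343–1345, 1963.

[17] Alan Musgrave. Logical versus historical theories of confirmation. *British Journal for the Philosophy of Science*, 25(1):1–23, 1974.

[18] James M. Robins and Ya'acov Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[19] Daniil Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

[20] Abraham Wald. *Statistical Decision Functions*. Wiley, New York, 1950.

[21] Ernst Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460, 1929.
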